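# Optimal Reach for Almost-Isometric Embeddings of Finite Metrics into Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Li and Li recently embedded every finite metric space almost isometrically into a smooth closed surface in $\mathbb R^3$, and asked which spaces still embed when a quantity such as reach is prescribed. We study this question in $\mathbb R^N$, $N\ge3$, for spaces whose nonzero distances are at least $1$. For large $n$ and $0<\varepsilon\le1/2$, the best reach that can be guaranteed for $n$ points at distortion $1+\varepsilon$ has order $\min\{n^{-2/(N-1)},\varepsilon n^{-1/(N-1)}\}$. We then consider spaces with $O(r^\rho)$ points in each ball of radius $r\ge1$. For $N\ge4$ and fixed distortion in $(1,2)$, reach independent of the number of points can be guaranteed if and only if $N>2\rho+1$. The same holds for $N=3$, except that the case $\rho=1$ is left open. For distortion strictly between $2k-1$ and $2k+1$, with $k\in\{1,2,3,5\}$, the threshold for $N$ is $(1+1/k)\rho+1$. Some bounded distortion suffices if and only if $N>\rho+1$. All constructions produce closed orientable surfaces, and all obstructions apply to closed submanifolds of every dimension.

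## I. Introduction

The manifold hypothesis describes data as points near a smooth manifold of low dimension. Liu, Li and Li [1] showed that smoothness and dimension alone place no restriction on the intrinsic distances of a finite sample. For every $\varepsilon>0$, every finite metric space embeds with distortion $1+\varepsilon$ into a closed surface in $\mathbb R^3$. Their surface consists of tubes whose radius is chosen sufficiently small for the given metric.

Statistical models exclude very thin tubes by bounding the *reach* from below [2]. The reach of $M\subset\mathbb R^N$ is the largest radius within which every point has a unique nearest point on $M$. It limits both bending and the approach of different sheets. The first question left in [1] asks which finite metrics still embed under bounds of this kind. Reach scales with length, so we fix the unit by requiring distinct data points to be at distance at least $1$. How thick can the surface then be made?

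We first answer in terms of the number of points. In $\mathbb R^3$, for large $n$ and $0<\varepsilon\le1/2$, the optimal worst-case reach has order
$$\min\{1/n,\ \varepsilon/\sqrt n\},$$
regardless of the ratio between the largest and smallest distances. A fixed reach therefore requires some restriction on the data.

A natural restriction is that balls of radius $r$ contain $O(r^\rho)$ points. Counting points suggests that ambient dimension about $\rho$ should suffice. The threshold is in fact $2\rho+1$, because the manifold may have to carry $r^{2\rho}$ separate geodesics of length $r$. At $N=2\rho+1$ this volume count gives no contradiction. We show that embedding nevertheless fails there for $N\ge4$, through an interaction between many scales.

The paper makes three contributions.

1. **Optimal reach for $n$-point metrics.** For $N\ge3$, large $n$ and $0<\varepsilon\le1/2$, we determine the worst-case reach up to a factor depending only on $N$.
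2. **A growth threshold for almost-isometric embeddings.** For fixed distortion in $(1,2)$, we decide for every $(N,\rho)\ne(3,1)$ whether growth $Kr^\rho$ guarantees uniformly positive reach. When it does, the optimal reach has order $K^{-2/(N-1)}$ for large $K$.
3. **The effect of larger distortion.** At distortion above $2k-1$, the condition $N>(1+1/k)\rho+1$ is sufficient. For $k\in\{1,2,3,5\}$ this threshold cannot be lowered at any distortion below $2k+1$. In $\mathbb R^3$, bounded distortion and uniformly positive reach can be guaranteed together exactly when $\rho<2$.

Sections II and III cover earlier work and notation. The theorems appear in Section IV, with an outline of the arguments in Section V. Sections VI and VII give the constructions, Section VIII gives the obstructions, and Section IX lists what remains open.

## II. Related Work

### A. Metric Embeddings into Smooth Manifolds

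Cassorla [3] approximated compact inner metric spaces by surfaces in the Gromov–Hausdorff sense. Liu, Li and Li [1] controlled the genus and constructed Lipschitz maps in both directions between a graph and a surface. We keep their division of the surface into junctions and tubes, and their use of oscillating arcs to add length. Neither work estimates the reach.

Petrunin [4] showed that a Riemannian manifold of bounded geometry embeds isometrically with positive reach into some Euclidean space exactly when it has uniformly polynomial growth. There the manifold is given and the ambient dimension may be large. Here the ambient dimension is given and the manifold must be found.

### B. Thick Embeddings of Graphs

Kolmogorov and Barzdin [5] realized every bounded-degree graph on $m$ vertices by wires of unit thickness in a three-dimensional ball of radius $O(\sqrt m)$, and proved this optimal. Gromov and Guth [6] generalized these estimates. The optimal radius $O(m^{1/(N-1)})$ in $\mathbb R^N$ is proved in the appendix by Guth and Portnoy to [7].

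These are the closest quantitative results, and our exponent $2/(N-1)$ corresponds to $m=n^2$. They neither prescribe lengths nor rule out representing a metric by some other graph or manifold. Our periodic thickening argument follows an idea of Barrett and Hume [7].

### C. Polynomial Growth, Spanners and Laakso Graphs

Krauthgamer and Lee [8] mapped graphs of growth rate $\rho$ injectively into grids of dimension $O(\rho\log\rho)$. Bernshteyn and Yu [9] obtained coarse embeddings in dimension $O(\rho)$. Such maps may shrink distances by unbounded factors. Lemma VII.3 follows their scheme of applying the local lemma scale by scale. It also uses the exponential shifts of Miller, Peng and Xu [10] and Janson's coloring argument [11].

For larger distortion we use spanners of high girth [12] and adapt Matoušek's method of counting subgraphs [13]. The critical examples are built on graphs of Laakso type [14], [15]. The martingale argument by which these graphs collapse under Lipschitz maps is standard; see [16].

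## III. Preliminaries

### A. Growth and Reach

Throughout, $N\ge3$ and $\nu=N-1$. A *finite metric* is a finite metric space $(X,d)$ with at least two points and all nonzero distances at least $1$. For $K\ge1$ and $\rho>0$, it has *growth $(K,\rho)$* if its closed balls satisfy
$$|B(x,r)|\le Kr^\rho\qquad(x\in X,\ r\ge1).$$

A *closed submanifold* $M\subset\mathbb R^N$ is smooth, compact, connected, without boundary, and of positive dimension. Its intrinsic distance is $d_M$. A map $f:X\to M$ has *distortion at most $D$* if
$$d(x,y)\le d_M(f(x),f(y))\le D\,d(x,y)\qquad(x,y\in X).$$
Let $\tau_N(X,D)$ be the supremum of $\operatorname{reach}(M)$ over closed submanifolds of any dimension that admit such a map. Define
$$\tau_N(n;D)=\inf_{|X|=n}\tau_N(X,D),\qquad \tau_N(K,\rho;D)=\inf_{X\text{ of growth }(K,\rho)}\tau_N(X,D).$$
Multiplying distances by $K^{1/\rho}$ turns growth $(K,\rho)$ into growth $(1,\rho)$. Hence whether $\tau_N(K,\rho;D)$ vanishes does not depend on $K$.

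We use two facts of Federer [17, Theorems 4.18 and 4.8(8)]. The reach of a closed submanifold, which is always positive, satisfies
$$\operatorname{reach}(M)=\inf_{x\ne y\in M}\frac{\|x-y\|^2}{2\operatorname{dist}(y-x,T_xM)}.\tag{1}$$
For $0<t\le\operatorname{reach}(M)$, nearest-point projection is $2$-Lipschitz within distance $t/2$ of $M$. Projecting a segment therefore gives
$$x,y\in M,\quad\|x-y\|\le t\quad\Longrightarrow\quad d_M(x,y)\le2t.\tag{2}$$

### B. Combinatorial Tools

We use the following published results.

* **Routing [18].** Any permutation of tokens on the grid $\Omega_s=\{0,\dots,s-1\}^\nu$ can be performed in $(2\nu-1)s$ rounds, each swapping tokens along a matching.
* **Local lemma [19].** Consider finitely many events of probability at most $p$, each determined by some of a family of independent variables. If each shares variables with at most $\Delta$ events, itself included, and $ep\Delta\le1$, then all can be avoided.
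* **Girth [12], [20].** A graph on $p$ vertices with no cycle of length at most $2k$ has at most $2p^{1+1/k}$ edges. For $k\in\{1,2,3,5\}$ and infinitely many $p$, there are graphs of girth $2k+2$ with $\Omega(p^{1+1/k})$ edges.
* **Near-additive spanners [21].** For $\eta,\zeta>0$ there are $\beta$ and $C$ such that every unweighted graph $\Gamma$ on at most $p$ vertices has a spanning subgraph $\Gamma'$ with at most $Cp^{1+\zeta}$ edges and $d_{\Gamma'}\le(1+\eta)d_\Gamma+\beta$.

## IV. Main Results

Every lower bound on reach in this section is attained by closed orientable surfaces.

### A. Optimal Reach for a Given Number of Points

**Theorem IV.1 (Optimal reach for $n$-point metrics).** *For each $N\ge3$ there are $c,C,n_0>0$ such that for $n\ge n_0$ and $0<\varepsilon\le1/2$,*
$$c\min\{n^{-2/\nu},\varepsilon n^{-1/\nu}\}\le\tau_N(n;1+\varepsilon)\le C\min\{n^{-2/\nu},\varepsilon n^{-1/\nu}\}.$$

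### B. The Growth Threshold

**Theorem IV.2 (Threshold for almost-isometric embeddings).** *Let $N\ge3$, $\rho>0$ and $1<D<2$.*

*(a) Suppose $N>2\rho+1$. Then $\tau_N(K,\rho;D)\ge cK^{-2/\nu}$ for all $K\ge1$, and $\tau_N(K,\rho;D)\le CK^{-2/\nu}$ for all $K\ge K_0$. The positive constants $c,C,K_0$ depend only on $N,\rho,D$.*

*(b) Suppose $N<2\rho+1$, or $N=2\rho+1\ge4$. Then $\tau_N(K,\rho;D)=0$ for all $K\ge1$.*

### C. Larger Distortion

**Theorem IV.3 (Distortion and ambient dimension).** *Let $N\ge3$, $\rho>0$, $K\ge1$ and $D>1$, and let $k$ be a positive integer.*

*(a) If $D>2k-1$ and $N>(1+1/k)\rho+1$, then $\tau_N(K,\rho;D)>0$.*

*(b) If $k\in\{1,2,3,5\}$, $D<2k+1$ and $N<(1+1/k)\rho+1$, then $\tau_N(K,\rho;D)=0$.*

In $\mathbb R^3$, the critical growth exponent is thus $1$ for $1<D<3$, $4/3$ for $3<D<5$, and $3/2$ for $5<D<7$. The limiting case has an exact answer.

**Theorem IV.4 (Threshold for bounded distortion).** *Let $N\ge3$, $\rho>0$ and $K\ge1$. There is a finite $D$ with $\tau_N(K,\rho;D)>0$ if and only if $N>\rho+1$.*

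## V. Proof Overview

The constructions take place in the integer lattice. Each point of $X$ becomes a tree, and each distance to be realized becomes a wire between two trees. If boundedly many wires pass through each lattice point, the surface can be assembled from finitely many types of pieces, and its reach is bounded below. Each piece of a wire has a short and a long form. Switching forms one piece at a time sets the length of the tube up to a bounded error.

For $n$ points, all wires start from one horizontal grid. Under a growth bound we use one grid for each scale, at a height proportional to that scale. The horizontal positions come from a Lipschitz map $X\to\mathbb R^\nu$ that keeps every part of every grid from being overloaded.

The obstructions rest on one packing estimate. The geodesics realizing a complete bipartite metric must stay apart, and positive reach makes each occupy a definite volume. At $N=2\rho+1$, one bipartite block fills a constant fraction of the space available to it. We attach blocks to a Laakso graph at many scales. Every Lipschitz map brings many blocks of some scale together, although the growth constant stays bounded.

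## VI. Construction of the Smooth Surface

An *$\omega$-layout* of a finite connected simple graph $H$, with at least one edge and maximum degree at most $\omega$, is a map $V(H)\to\mathbb Z^N$ with two properties. It is at most $\omega$-to-one, and it sends adjacent vertices to points at sup-distance at most $1$. Distances in a piece of a surface are measured within that piece.

**Lemma VI.1 (Uniform thickening).** *For all $N,\omega$ there is $A\ge1$, and for every $\Lambda>0$ there are $A',\tau_0>0$, with the following property. Given an $\omega$-layout of $H$, one can assign a short piece to each vertex, and also a long piece to each vertex of degree two, so that:*

1. *Any choice of one piece per vertex gives a closed orientable surface in $\mathbb R^N$ of reach at least $\tau_0$.*
2. *Each piece is compact and connected, with one boundary circle per incident edge. These circles do not depend on the choice. Pieces meet only along the circles of common edges.*
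3. *Short pieces have diameter at most $A$. Long pieces have diameter at most $A'$, and their two circles are at distance at least $\Lambda$.*

*Proof.* The layout identifies $H$ with a subgraph of the graph on $\mathbb Z^N\times\{1,\dots,\omega\}$ in which distinct vertices are adjacent when their lattice coordinates are at sup-distance at most $1$. The quotient of this graph by $\mathbb Z^N$ is finite. Since $N\ge3$, general position in $\mathbb R^N/\mathbb Z^N$ gives a periodic drawing by smooth arcs without crossings. We take the arcs straight near each vertex, with distinct directions in $\mathbb R^3\times\{0\}$.

As in [1, Section VII], surround each vertex by a small $2$-sphere with a cylindrical outlet for each edge, and join the outlets by thin circular tubes. Do this periodically. For $N=3$ the outward normal orients the result. For $N\ge4$, a tube is specified by an orthonormal pair of normal vector fields along its arc. The space of orthonormal pairs in $\mathbb R^{N-1}$ is connected, so each tube can be chosen to respect fixed orientations of the spheres at its ends.

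The short piece at $v$ consists of its sphere and the half-tubes of its edges in $H$, with unused outlets smoothly capped. There are finitely many short pieces up to lattice translation, which gives $A$.

To form a long piece, modify a straight section of one used outlet inside the solid cylinder that it bounds. Let it narrow, follow a thin tube around an oscillating arc of length $2\Lambda$, and widen again. If this tube is thin enough, every curve crossing it has length at least $\Lambda$ [1, Sections VI and VII]. Fix one modification for each type of piece. This gives $A'$.

It remains to bound (1). Pairs with $\|x-y\|\ge1$ give a quotient of at least $1/2$. Every other pair lies inside a cube of side $4$ centered at a lattice point. Up to translation, only finitely many configurations of pieces meet such a cube. For each configuration that occurs, fix one closed surface in which it occurs. The least reach of these finitely many surfaces bounds the remaining quotients from below. ∎

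Let $G$ be a finite connected simple graph with edge lengths $c_e\ge1$. A *wiring* of $G$ is a graph $H$ formed from disjoint rooted trees $T_v$, one per vertex, and disjoint paths $\Pi_e$, one per edge. For $e=uv$, the two ends of $\Pi_e$ are joined by edges to vertices of $T_u$ and $T_v$, called the *ports* of $e$.

**Lemma VI.2 (Realization of a wiring).** *Suppose a wiring of $G$ has an $\omega$-layout. Suppose also that for some $q\ge1$ and $\kappa>0$ and every edge $e$:*

* *the path $\Pi_e$ has between $qc_e$ and $5Nqc_e$ vertices;*
* *each tree path from a root to a port of $e$ has at most $\kappa qc_e$ vertices.*

*Then for every $\lambda\ge1$, the shortest-path metric of $G$ embeds with distortion at most $1+\kappa/\lambda+C/q$ into a closed orientable surface of reach at least $c/q$. Here $c,C>0$ depend only on $N,\omega,\lambda$.*

*Proof.* Apply Lemma VI.1 with $\Lambda=5NA\lambda$, and put $S=\Lambda q$. Use short pieces on the trees. Let $M_v$ and $M_e$ be the unions of the pieces of $T_v$ and $\Pi_e$, and let $\ell_e$ be the distance in $M_e$ between its two boundary circles.

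If all pieces of $\Pi_e$ are short, then $\ell_e\le5NAqc_e\le Sc_e$. If all are long, then $\ell_e\ge Sc_e$. Making one piece long raises $\ell_e$ by at most $A'$, since a curve can be rerouted between its first and last visits to that piece. Some choice therefore gives
$$Sc_e\le\ell_e\le Sc_e+A'.$$
Make such a choice for every edge, and let $f(v)$ be any point in the piece at the root of $T_v$. For $e=uv$,
$$d_M(f(u),f(v))\le Sc_e+A'+2A\kappa qc_e\le(1+A'/q+\kappa/\lambda)Sc_e.$$
Summing along shortest paths gives the upper bound for all pairs.

Conversely, take a curve from $f(u)$ to $f(v)$ with $u\ne v$. After its last visit to $M_u$, it crosses a tube $M_{uw}$ to reach some $M_w$. Repeat from its last visit to $M_w$ until $M_v$ is reached. This yields nonoverlapping subarcs crossing the tubes of a $u$–$v$ path in $G$, so the curve has length at least $Sd_G(u,v)$. Scaling the surface by $1/S$ completes the proof. ∎

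## VII. Construction of the Wirings

### A. Wiring from a Single Grid

**Lemma VII.1 (Bundles).** *Let $\Omega,\Omega'\subset\mathbb Z^\nu$ be translates of $\Omega_s$ whose offset has sup-norm at most $2s$. Any injection from a subset of $\Omega$ into $\Omega'$ is realized by walks of $2Ns$ steps, each step of sup-norm at most $1$. The walks occupy distinct points at every time and stay within sup-distance $2s$ of $\Omega$.*

*Proof.* Identify $\Omega'$ with $\Omega$ and extend the injection to a permutation. Route it in $(2N-3)s$ rounds, translate all tokens together in $2s$ steps, and wait for the remaining steps. ∎

Using time as the last coordinate, called *height*, turns these walks into disjoint paths in $\mathbb Z^N$. We call such a family a *bundle*.

*Proof of the lower bound in Theorem IV.1.* Let $G$ be the complete graph on $X$ with $c_{xy}=d(x,y)$. Put $s=\lceil n^{1/\nu}\rceil$ and take an integer $q\ge s^2$. The grid $\Omega_q$, placed at height $0$, contains $n$ disjoint translates of $\Omega_s$. Assign one to each $x$, and let $T_x$ be a shortest-path spanning tree of it rooted at a corner. Give each edge at $x$ its own port in $T_x$.

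Orient the edges, and use one bundle to move each tail port to the position above the corresponding head port. Continue the path of $e$ vertically to height $\lceil2Nqc_e\rceil$, then return vertically to height $0$. Successive positions along this walk are the images of the vertices of $\Pi_e$.

Each lattice point carries at most one tree vertex, one ascending path and one descending path, so we have a $2N$-layout. Lemma VI.2 applies with $\kappa=Ns/q$ and $\lambda=1$. It gives distortion at most $1+C's/q$ and reach at least $c/q$, with constants depending only on $N$. Take $q=\max\{s^2,\lceil C's/\varepsilon\rceil\}$. ∎

### B. One Grid for Each Scale

Say that an edge has *level $j$* if $2^j\le c_e<2^{j+1}$, and let $\deg_jx$ count the level-$j$ edges at $x$. Cubes in $\mathbb R^\nu$ are half-open and axis-parallel, and $\mathbb R^\nu$ carries the sup-norm.

**Lemma VII.2 (Multilevel wiring).** *Let $G$ be a connected graph on a finite metric $X$, with edge lengths $c_{xy}=d(x,y)$. Suppose $g:X\to\mathbb R^\nu$ is $1$-Lipschitz, $W\ge1$, and*
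$$\sum_{x:\,g(x)\in Z}(1+\deg_jx)\le W2^{j\nu}\tag{3}$$
*for all $j\ge0$ and all dyadic cubes $Z$ of side $2^j$. Then for $0<\varepsilon\le1$, the metric $d_G$ embeds with distortion at most $1+\varepsilon$ into a closed orientable surface of reach at least $c(N,\varepsilon)W^{-1/\nu}$.*

*Proof.* Let $q\ge2W^{1/\nu}$ be a power of two. Put $s_j=q2^j$ and $z_j=4Ns_j$, for $j$ from $0$ to the highest level of an edge. To a dyadic cube $Z$ of side $2^j$ assign the grid $\Omega_Z=qZ\cap\mathbb Z^\nu$, placed at height $z_j$.

For each $x$ with $g(x)\in Z$, take the smallest grid cube $Q_{x,j}$ whose side is a power of two and which has at least $1+\deg_jx$ points. By (3), these cubes have at most $2^\nu W2^{j\nu}\le s_j^\nu$ points in total. They can therefore be placed as disjoint dyadic subcubes of $\Omega_Z$, in decreasing order of size. In each $Q_{x,j}$ take a shortest-path spanning tree rooted at a corner, and distinct ports for the level-$j$ edges at $x$.

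Next connect the root of $Q_{x,j}$ to the root of $Q_{x,j+1}$. For each dyadic cube $Z'$ of side $2^{j+1}$, one bundle does this for all $x$ with $g(x)\in Z'$. Indeed, the horizontal positions of both roots lie in $\Omega_{Z'}$, and $z_{j+1}-z_j=2Ns_{j+1}$. The trees and connecting paths of $x$ form $T_x$, rooted at the root of $Q_{x,0}$.

Orient the level-$j$ edges and group them by the ordered pair of dyadic cubes of side $2^j$ containing the images of their ends. Since $g$ is $1$-Lipschitz, the two corresponding grids have offset at most $2s_j$. Route each group by a bundle starting at height $z_j$, and then descend vertically to the head ports. Each $\Pi_e$ has $4Ns_j+1$ vertices, a number between $qc_e$ and $5Nqc_e$.

Everything built at level $j$ has height in $[z_j,z_{j+1}]$. A vertical line meets $O_N(1)$ bundles of each level. Thus we have an $\omega$-layout with $\omega$ depending only on $N$. The path from the root of $T_x$ to a level-$j$ port has at most $z_j+Ns_j\le5Nqc_e$ vertices.

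Apply Lemma VI.2 with $\kappa=5N$ and $\lambda=10N/\varepsilon$. Take $q$ to be the least power of two that is at least $\max\{2W^{1/\nu},2C/\varepsilon\}$. ∎

### C. Horizontal Positions

We now construct $g$. At each scale we spread only the points that have many neighbors at that scale. This avoids a logarithmic loss in $K$. For $X$ of growth $(K,\rho)$ and $t\ge1$, put
$$X_t=\{x\in X:\ |B(x,t)|\ge Kt^{-\nu}\}.$$
These sets increase with $t$, and $X_t=X$ for $t\ge K$.

**Lemma VII.3 (Spreading the crowded points).** *Let $\rho<\sigma<\nu$, and let $X$ have growth $(K,\rho)$. There is a $1$-Lipschitz map $g:X\to\mathbb R^\nu$ that sends at most $CKt^\sigma$ points of $X_t$ into any cube of side $t$, for every $t\ge1$. The constant $C$ depends only on $\nu,\rho,\sigma$.*

*Proof.* Fix an integer $b\ge2$ with $2^{\nu+1}5^\nu b^{\sigma-\nu}\le1/2$, and put $\theta_j=1/(2(j+1)^2)$. By downward induction we construct maps $g_j$ with Lipschitz constant at most $\sum_{i\ge j}\theta_i<1$. Each $g_j$ will send at most $C_0Kb^{j\sigma}$ points of $X_{b^j}$ into any cube of side $b^j$. For large $j$, take $g_j=0$.

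Suppose $g_{j+1}$ is given, and put $t=b^j$. If $X_t$ is empty, take $g_j=g_{j+1}$. Otherwise let $Y$ be a maximal subset of $X_t$ with pairwise distances greater than $2t$. The balls $B(y,t)$ for $y\in Y$ are disjoint, and each has at least $Kt^{-\nu}$ points. Hence a ball of radius $r\ge t$ contains at most $t^\nu(2r)^\rho$ points of $Y$. Put
$$s=bt/\theta_j,\qquad R=C_1(j+1)s=2C_1b(j+1)^3t,$$
where $C_1\ge1$ is chosen, independently of $j$ and $K$, so that $t^\nu(4R)^\rho e^{-R/s}\le1/b$.

*The random perturbation.* Let $E_y$, $y\in Y$, be independent exponential variables of mean $s$, and define
$$\psi(x)=\max_{y\in Y}\bigl(\min\{E_y,R\}-d(x,y)\bigr),\qquad\xi(x)=\theta_j\operatorname{dist}(\psi(x),s\mathbb Z).$$
The function $\xi$ is $\theta_j$-Lipschitz and takes values in $[0,bt/2]$.

Fix $x\in X_t$. Then $\psi(x)\ge-2t$, so only points $y\in B(x,2R)$ affect $\psi(x)$. With probability at least $1-1/b$ none of their variables exceeds $R$, and then $\psi(x)$ equals
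$$\tilde\psi(x)=\max_{y\in Y\cap B(x,2R)}(E_y-d(x,y)).$$
Condition on the maximizing $y$ in this expression and on all other variables. By memorylessness, $\tilde\psi(x)$ is a constant plus an exponential variable of mean $s$. Its density modulo $s$ is thus at most $2/s$. For an interval $I$ of length $t$, the condition $\xi(x)\in I$ confines $\psi(x)$ modulo $s$ to a set of measure at most $2s/b$. Therefore
$$\Pr[\xi(x)\in I]\le5/b.\tag{4}$$
Let $g_j=g_{j+1}+(\xi_1,\dots,\xi_\nu)$, where the $\xi_i$ are independent copies of $\xi$.

*The load of one cube.* Tile $\mathbb R^\nu$ by a grid of cubes of side $t$. For a tile $Q$, let
$$S_Q=\{x\in X_t:\ g_{j+1}(x)\in Q-[0,bt/2]^\nu\}.$$
No other point of $X_t$ can land in $Q$. Let $L_Q$ count the points of $S_Q$ that do. The induction hypothesis and (4) give
$$\mathbb EL_Q\le\mu:=(5/b)^\nu C_0K(bt)^\sigma.$$

Color $X$ greedily with $\chi=\lfloor K(4R)^\rho\rfloor$ colors so that distinct points of one color are more than $4R$ apart. Within a color, the indicators counted by $L_Q$ are independent. Hölder's inequality across the colors gives $\mathbb Ee^{L_Q/\chi}\le e^{(e-1)\mu/\chi}$, and so
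$$\Pr[L_Q>2\mu+\chi u]\le e^{-u}.$$

*All cubes at once.* If $L_Q$ and $L_{Q'}$ share a variable, then $S_Q$ and $S_{Q'}$ contain points within distance $4R$. The tiles are then within distance $5R$, which leaves at most $(13R/t)^\nu$ choices of $Q'$. With $u=1+\nu\log(13R/t)$, the local lemma gives an outcome with $L_Q\le2\mu+\chi u$ for all $Q$.

Since $R/t$ is polynomial in $j$ and $\sigma>\rho$, we have $\chi u\le C_2Kt^\sigma$, with $C_2$ independent of $j$, $K$ and $C_0$. Any cube of side $t$ meets at most $2^\nu$ tiles. It therefore receives at most $(C_0/2+2^\nu C_2)Kt^\sigma$ points of $X_t$. Taking $C_0=2^{\nu+1}C_2$ completes the induction.

Finally, let $g=g_0$. The difference $g-g_j$ takes values in $[0,b^j]^\nu$. For a given $t\ge1$, choosing the least $j$ with $b^j\ge t$ proves the lemma with $C=2^\nu b^\sigma C_0$. ∎

*Proof of the lower bound in Theorem IV.2(a).* Apply Lemma VII.3 with $\sigma=\nu/2>\rho$, and let $G$ be complete. Fix a dyadic cube $Z$ of side $2^j$ and put $t=2^{j+1}$. Then $1+\deg_jx\le|B(x,t)|$.

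The points of $X_t$ contribute at most $CKt^\sigma\cdot Kt^\rho\le CK^2t^\nu$ to (3). Every other point lies in $X_{2u}\setminus X_u$ for some $u\in\{t,2t,4t,\dots\}$, and then $|B(x,t)|<Ku^{-\nu}$. These points contribute at most
$$\sum_uCK(2u)^\sigma\cdot Ku^{-\nu}=O(K^2).$$
Hence (3) holds with $W=O(K^2)$. Apply Lemma VII.2 with $\varepsilon=D-1$. ∎

*Proof of Theorem IV.3(a).* Here constants may depend on $N,K,\rho,k,D$. Choose a positive integer $w$ with $D':=(2k-1)2^{1/w}<D$. For each $i\ge0$, take a maximal set of pairs with distances in $[2^{i/w},2^{(i+1)/w})$ that contains no cycle of length at most $2k$. Let $G$ be the union of these sets. Maximality gives $d\le d_G\le D'd$.

Apply Lemma VII.3 with $\sigma=k\nu/(k+1)>\rho$. Since $X_t=X$ for $t\ge K$, every cube of side $t\ge1$ receives $O(t^\sigma)$ points of $X$. Both ends of any edge counted in (3) map into the cube of side $5\cdot2^j$ concentric with $Z$. This cube receives $p=O(2^{j\sigma})$ points, which span at most $2wp^{1+1/k}=O(2^{j\nu})$ edges of level $j$. Thus (3) holds with $W=O(1)$. Apply Lemma VII.2 with $\varepsilon$ so small that $(1+\varepsilon)D'\le D$. ∎

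## VIII. Obstructions to Large Reach

### A. Packing Geodesics

**Lemma VIII.1 (Packing bound).** *Let $M\subset\mathbb R^N$ be a closed submanifold of reach at least $\tau$. Suppose $Y\subset M$ has pairwise intrinsic distances at least $\delta$ and lies in a Euclidean ball of radius $R\ge\delta$. Then*
$$|Y|\le C_N(R/\delta)^N\max\{1,\delta/\tau\}^\nu.$$

*Proof.* Assume $|Y|\ge2$ and put $t=\min\{\tau,\delta/9\}$. From each point of $Y$, follow a minimizing geodesic toward another point of $Y$ for length $\delta/3$. Mark the points at arclengths $0,3t,6t,\dots$. This gives at least $|Y|\delta/(9t)$ points with pairwise intrinsic distances at least $3t$. By (2), their Euclidean distances exceed $t$. The balls of radius $t/2$ around them are disjoint and lie in a ball of radius $2R$. Hence $|Y|\delta/(9t)\le(4R/t)^N$. ∎

Let $P(m,r)$ consist of two classes of $m$ points, with distance $r$ between the classes and $2r$ within each class.

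**Lemma VIII.2 (Separated midpoints).** *Let $f:P(m,r)\to M$ have distortion at most $D<2$. For each of the $m^2$ pairs from different classes, choose the midpoint of a minimizing geodesic joining their images. These midpoints have pairwise intrinsic distances at least $(2-D)r$, and each is within distance $Dr/2$ of the image of $f$.*

*Proof.* Each geodesic has length at most $Dr$. Two different pairs contain distinct points $x,x'$ of one class. If their midpoints are at distance $\delta$, then $2r\le d_M(f(x),f(x'))\le Dr+\delta$. ∎

The midpoints lie in a ball of radius $3Dr$. If $M$ has reach $\tau$, the two lemmas give
$$m^2\le C(N,D)\max\{1,r/\tau\}^\nu.\tag{5}$$

*Proof of the upper bounds in Theorems IV.1 and IV.2(a).* For Theorem IV.2(a), apply (5) to $P(\lfloor K/2\rfloor,1)$, which has growth $(K,\rho)$. For large $K$ this gives $\tau\le CK^{-2/\nu}$.

For Theorem IV.1, apply (5) with $D=3/2$ to an $n$-point metric containing $P(\lfloor n/2\rfloor,1)$. For large $n$ this gives $\tau\le Cn^{-2/\nu}$.

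For the other term, embed the star with $n-1$ unit edges with distortion at most $1+\varepsilon$. On a minimizing geodesic from the center to each leaf, take the point at distance $2\varepsilon$ from the center. It is within $1-\varepsilon$ of its leaf. Since the leaves are at least $2$ apart, the chosen points are at least $2\varepsilon$ apart. Lemma VIII.1 with $R=\delta=2\varepsilon$ gives $\tau\le C\varepsilon n^{-1/\nu}$ once $n$ is large in terms of $N$. ∎

### B. The Critical Exponents

At $2\rho=\nu$ and $m\approx r^\rho$, inequality (5) permits constant reach. The next lemma forces arbitrarily many blocks into the space available to one.

**Lemma VIII.3 (Forced overlap).** *Let $\rho>1$ and $D\ge1$, and let $h\ge2$ be an integer. For each $r\ge1$, let $P_r$ be a nonempty metric space with at most $2r^\rho$ points and nonzero distances in $[r,2r]$. There is a finite metric $X$ of growth $(2^{\rho+1}+1,\rho)$ with the following property. For every $D$-Lipschitz map $F:X\to\mathbb R^N$, there are $r\ge1$ and $h$ isometric copies of $P_r$ in $X$, at mutual distance at least $3Dr$, whose images lie in one Euclidean ball of radius $3Dr$.*

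*Proof.* Choose an even $b\ge4$ with $\alpha:=\log_b(hb)<\rho$. This is possible because $\rho>1$. We will choose $0<\theta\le1/(3Db)$ and then an integer $J$. Put $r_j=b^{J-j}$ and $\ell_j=r_j/\theta$.

*Construction.* Let $\Gamma_0$ be one oriented edge of length $\ell_0$. Obtain $\Gamma_{j+1}$ by replacing each edge of $\Gamma_j$ with one edge, followed by $h$ parallel paths of $b-2$ edges, followed by one edge. All new edges have length $\ell_{j+1}$ and inherit the orientation. Distances ignore orientation. This step preserves distances between old vertices, and all degrees are at most $h+1$.

Each edge of $\Gamma_j$ is thus replaced by $h$ *routes* of $b$ edges. Call their $h$ midpoints *sites of level $j$*. For $0\le j<J$, attach a copy of $P_{r_j}$ to $\Gamma_J$ at each level-$j$ site, identifying one of its points with the site. Let $X$ be the union of these blocks, with the metric of the glued space.

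*Growth.* The blocks meeting a ball of radius $R\ge1$ have sites at pairwise distances at most $2R$. Sites of level at most $j$ are vertices of $\Gamma_{j+1}$, so they are at least $\ell_{j+1}$ apart. Hence all levels with $\ell_{j+1}>2R$ together contribute at most one block. That block contributes at most one point if $r_j>2R$, and at most $2(2R)^\rho$ points otherwise.

Now consider a level with $\ell_{j+1}\le2R$. Let $i\le j$ be the largest index with $\ell_i>2R$, or let $i=0$ if there is none. Then $\ell_i\le2bR$. Sites descending from vertex-disjoint edges of $\Gamma_i$ are at least $\ell_i$ apart. The relevant sites therefore descend from at most $2h+1$ edges of $\Gamma_i$, and each such edge produces at most $h(\ell_i/\ell_j)^\alpha$ sites of level $j$. These levels contribute at most
$$\sum_{j:\ \ell_j\le2bR}(2h+1)h\Bigl(\frac{2bR}{\ell_j}\Bigr)^{\alpha}\,2(\theta\ell_j)^\rho\le C(h,b,\rho)\,\theta^\rho R^\rho$$
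points, since $\alpha<\rho$ makes the sum geometric. Choose $\theta$ so that $C(h,b,\rho)\theta^\rho\le1$. This proves the growth bound for every $J$.

*Overlap.* Put $L=D\sqrt N$ and choose $J\ge L^2hb/\theta^2$. Extend $F$ coordinatewise from the sites to an $L$-Lipschitz map on $V(\Gamma_J)$. For an edge $e$ of $\Gamma_j$ from $e^-$ to $e^+$, put
$$v(e)=\frac{F(e^+)-F(e^-)}{\ell_j}.$$
Starting from the edge $e_0$ of $\Gamma_0$, choose $e_{j+1}$ by picking a uniform route of $e_j$ and then a uniform edge on that route. The average of $v$ along each route is $v(e_j)$. So $v(e_j)$ is a martingale bounded by $L$, and
$$\sum_{j<J}\mathbb E\|v(e_{j+1})-v(e_j)\|^2\le L^2.$$

For some $j<J$ and some edge $e$ of $\Gamma_j$, the expected squared increment given $e_j=e$ is therefore at most $L^2/J$. Each edge $e'$ replacing $e$ has conditional probability at least $1/(hb)$, so $\|v(e')-v(e)\|\le\theta$. Summing over the first half of each route shows that all $h$ sites of $e$ map within $\theta\ell_j/2=r_j/2$ of $(F(e^-)+F(e^+))/2$. Their blocks map within $3Dr_j$ of this point. In $X$, these blocks are at least $\ell_{j+1}\ge3Dr_j$ apart. ∎

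*Proof of Theorem IV.2(b).* Suppose first that $\nu<2\rho$. The metric $P(m,m^{1/\rho})$ has growth $(2,\rho)$. For large $m$, inequality (5) gives $\tau\le Cm^{1/\rho-2/\nu}$, which tends to zero.

Now suppose $\nu=2\rho$ and $N\ge4$, so that $\rho>1$. Apply Lemma VIII.3 with $P_r=P(\lfloor r^\rho\rfloor,r)$. An embedding of $X$ with distortion at most $D$ into a manifold of reach $\tau$ is $D$-Lipschitz as a map into $\mathbb R^N$. Take the midpoints of Lemma VIII.2 in the resulting $h$ blocks. There are at least $hr^\nu/4$ of them, and they lie in a ball of radius $4Dr$. Midpoints from different blocks have intrinsic distance at least $2Dr$, so all are at least $(2-D)r$ apart.

Lemma VIII.1 and $r\ge1$ give
$$h\le C(N,D)\max\{1,1/\tau\}^\nu.\tag{6}$$
The growth constant of $X$ does not depend on $h$. Letting $h\to\infty$ completes the proof. ∎

*Proof of Theorem IV.4.* If $\rho<\nu$, choose $k$ with $(1+1/k)\rho<\nu$ and apply Theorem IV.3(a).

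If $\rho\ge\nu$, it suffices to treat $\rho=\nu$, which is at least $2$. Fix any $D$, and apply Lemma VIII.3 with $P_r$ a set of $\lfloor r^\nu\rfloor$ points at mutual distance $r$. The images of the resulting $h$ blocks contain at least $hr^\nu/2$ points. They have pairwise intrinsic distances at least $r$ and lie in a ball of radius $3Dr$. Lemma VIII.1 again gives (6), and we let $h\to\infty$. ∎

### C. Larger Distortion

When $D\ge2$, Lemma VIII.2 no longer separates the geodesics. We instead bound how many different metrics a manifold of given reach can represent.

*Proof of Theorem IV.3(b).* Choose $\zeta>0$ with $(1+\zeta)\nu/\rho<1+1/k$. Choose an integer $a$ so large that $(1+1/a)D/a<(2k+1)/(a+2)$. Let $\beta$ be the additive constant in the spanner theorem for $\eta=1/a$ and $\zeta$. Finally, choose $0<\delta<1/2$ so small that
$$\Bigl(1+\frac1a\Bigr)\Bigl(\frac D{a\delta}+1\Bigr)+\beta<\frac{2k+1-2\delta}{(a+2)\delta}.\tag{7}$$

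Take a graph $(V,E)$ of girth $2k+2$ with $n$ vertices and $\Omega(n^{1+1/k})$ edges. For $F\subset E$, let $d_F$ be the minimum of $2k+1$ and the path distance in $(V,F)$. The ends of an edge of $E$ are at $d_F$-distance $1$ if the edge is in $F$, and $2k+1$ otherwise. The metric $n^{1/\rho}d_F$ has growth $(1,\rho)$.

Suppose $\tau_N(K,\rho;D)>\tau>0$. After rescaling, each $d_F$ embeds with distortion at most $D$ into a manifold $M$ of reach at least $\tau n^{-1/\rho}$. Join all pairs of image points by minimizing geodesics. Let $Y$ be a maximal subset of their union with pairwise $d_M$-distances at least $\delta$. The union lies in a ball of radius $2D(2k+1)$. By Lemma VIII.1, $|Y|\le p$ for some $p=O(n^{\nu/\rho})$ independent of $F$.

For $x\in V$, choose $\hat x\in Y$ within distance $\delta$ of its image. These points are distinct, so $n\le p$. Form a graph $\Gamma$ on $Y$ by joining points at $d_M$-distance at most $(a+2)\delta$. Let $\Gamma'$ be its near-additive spanner, which has $O(p^{1+\zeta})$ edges.

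If $xy\in F$, cutting its geodesic into arcs of length at most $a\delta$ gives $d_\Gamma(\hat x,\hat y)\le D/(a\delta)+1$. Then $d_{\Gamma'}(\hat x,\hat y)$ is at most the left side of (7). If $xy\in E\setminus F$, then $d_M(\hat x,\hat y)\ge2k+1-2\delta$, so $d_{\Gamma'}(\hat x,\hat y)$ is at least the right side of (7).

Thus $\Gamma'$ and the map $x\mapsto\hat x$ determine $F$. Labeling $Y$ by integers up to $p$, there are $\exp(O(p^{1+\zeta}\log p))$ such descriptions. There are $2^{|E|}$ choices of $F$, so
$$n^{1+1/k}=O\bigl(n^{(1+\zeta)\nu/\rho}\log n\bigr).$$
This fails for large $n$ by the choice of $\zeta$. ∎

## IX. Conclusion

For metrics with nonzero distances at least $1$ and for $0<\varepsilon\le1/2$, the almost-isometric embeddings of [1] can be achieved in $\mathbb R^3$ with reach of order $\min\{1/n,\varepsilon/\sqrt n\}$. For large $n$, no construction improves this order in the worst case. Under a growth bound $O(r^\rho)$, the threshold on the ambient dimension for uniformly positive reach is $2\rho+1$ at distortion in $(1,3)$. It falls to $\rho+1$ when any bounded distortion is allowed. Manifolds of higher intrinsic dimension improve none of these bounds over surfaces.

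Three questions remain. First, does linear growth guarantee almost-isometric embeddings with uniformly positive reach in $\mathbb R^3$? This is the one case omitted from Theorem IV.2, and Lemma VIII.3 does not apply because it needs $\rho>1$. Second, what happens at $N=2\rho+1$ when $2\le D<3$? Third, Theorem IV.3(b) extends to every $k$ for which Erdős's girth conjecture holds. Can it be proved for all $k$ without that conjecture?

## References

[1] S. Liu, Z. Li, and B. Li, "Almost-isometric embeddings of graphs into Riemannian manifolds," arXiv:2611.29469, 2026.

[2] C. Fefferman, S. Mitter, and H. Narayanan, "Testing the manifold hypothesis," *J. Amer. Math. Soc.*, vol. 29, 2016.

[3] M. Cassorla, "Approximating compact inner metric spaces by surfaces," *Indiana Univ. Math. J.*, vol. 41, 1992.

[4] A. Petrunin, "Tubed embeddings," arXiv:2402.16195, 2024.

[5] A. N. Kolmogorov and Ya. M. Barzdin, "On the realization of networks in three-dimensional space," in *Selected Works of A. N. Kolmogorov*, vol. III. Kluwer, 1993.

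[6] M. Gromov and L. Guth, "Generalizations of the Kolmogorov–Barzdin embedding estimates," *Duke Math. J.*, vol. 161, 2012.

[7] B. Barrett and D. Hume, "Thick embeddings of graphs into symmetric spaces via coarse geometry," with an appendix by L. Guth and E. Portnoy, arXiv:2112.05305.

[8] R. Krauthgamer and J. R. Lee, "The intrinsic dimensionality of graphs," *Combinatorica*, vol. 27, 2007.

[9] A. Bernshteyn and J. Yu, "Large-scale geometry of Borel graphs of polynomial growth," arXiv:2302.04727.

[10] G. L. Miller, R. Peng, and S. C. Xu, "Parallel graph decompositions using random shifts," in *Proc. ACM SPAA*, 2013.

[11] S. Janson, "Large deviations for sums of partly dependent random variables," *Random Structures Algorithms*, vol. 24, 2004.

[12] I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares, "On sparse spanners of weighted graphs," *Discrete Comput. Geom.*, vol. 9, 1993.

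[13] J. Matoušek, "On the distortion required for embedding finite metric spaces into normed spaces," *Israel J. Math.*, vol. 93, 1996.

[14] T. J. Laakso, "Plane with $A_\infty$-weighted metric not bilipschitz embeddable to $\mathbb R^n$," *Bull. London Math. Soc.*, vol. 34, 2002.

[15] U. Lang and C. Plaut, "Bilipschitz embeddings of metric spaces into space forms," *Geom. Dedicata*, vol. 87, 2001.

[16] G. Pisier, *Martingales in Banach Spaces*. Cambridge Univ. Press, 2016.

[17] H. Federer, "Curvature measures," *Trans. Amer. Math. Soc.*, vol. 93, 1959.

[18] N. Alon, F. R. K. Chung, and R. L. Graham, "Routing permutations on graphs via matchings," *SIAM J. Discrete Math.*, vol. 7, 1994.

[19] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. Wiley, 2016.

[20] Z. Füredi and M. Simonovits, "The history of degenerate (bipartite) extremal graph problems," in *Erdős Centennial*. Springer, 2013.

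[21] M. Elkin and D. Peleg, "$(1+\varepsilon,\beta)$-spanner constructions for general graphs," *SIAM J. Comput.*, vol. 33, 2004.
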